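# Optimal constraint violation in time-varying generalized Nash equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider strongly monotone games with full row rank coupling constraints $Ax=b^t$, whose primal-dual equilibrium moves by at most $\delta$ per time step. We ask how accurately the constraints can be met by a deterministic algorithm that starts at equilibrium and accesses $A$ through $K$ products with $A$ and $K$ with $A^\top$ per step. Let the singular values of $A$ lie in $[\ell_A/\chi,\ell_A]$, with $\chi\ge 6K$. In the worst case over all dimensions, and under a normalization of the constraints, the optimal peak violation is $\Theta(\ell_A\delta\ln(\chi/K)/K)$. We also show that, for fixed $K$ and $\chi\to\infty$, the optimal $\ell_2$-gain from the drift of the equilibrium strategies to the violation is $(1+o(1))\,\ell_A\ln\chi/(2\pi K)$.

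## I. Introduction

In online generalized Nash equilibrium (GNE) seeking, the agents can perform only a few iterations before the game changes. The decisions they implement therefore violate the shared constraints. When these constraints express a power balance or the reciprocity of trades, the violation is as relevant as the distance from equilibrium.

Bianchi, Benenati and Grammatico [1] study games with a fixed full row rank constraint matrix $A$ and with time-varying costs and right-hand side. They prove that $K$ primal-dual iterations per step track an equilibrium of speed $\delta$ with error $O(\delta)$, and they observe numerically that the violation decreases with $K$. Related contraction and tracking results appear in [2], [3]. Multiplying the tracking bound by $\ell_A\ge\|A\|$ bounds the violation, with a constant that grows polynomially in the condition number $\chi$ of $A$. For the iteration in [1], polynomial growth does occur (Remark 1).

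Existing lower bounds do not tell whether this growth can be avoided. Madden, Becker and Dall'Anese [4] bound from below the distance to a moving unconstrained minimizer. For a static linear system, Nemirovsky [5] shows that the optimal residual after $k$ products has order $\|A\|\|x^\star\|/k$. Static lower bounds are also known for constrained optimization [6], [7] and for randomized linear solvers [8]. Applied to one time step, the bound in [5] gives a violation of order $\ell_A\delta/K$ only. Sequences of linear systems are commonly solved by Krylov recycling [9], but we are not aware of a minimax residual bound for drifting solutions.

*Contribution:* We determine how far the violation can be reduced in the full-decision information setup of [1]. The results concern deterministic algorithms that start at equilibrium and access $A$ by matrix-vector products, in the worst case over dimensions. The first two assume $\chi\ge6K$.

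1. Under a normalization of the constraints, every algorithm incurs a root-mean-square violation $\Omega(\ell_A\delta\ln(\chi/K)/K)$ on some instance. This holds even if the costs are constant and the right-hand sides are announced in advance (Section III).
2. We give an algorithm that attains this order at every time step, whatever the conditioning of the costs. It can be added to any method with a known tracking error bound $E\ge\delta$. The combination uses $2K+1$ products of each type and has tracking error $2E+O(\chi\delta/K)$ (Section IV).
3. For fixed $K$, the optimal $\ell_2$-gain from the primal drift to the violation is asymptotic to $\ell_A\ln\chi/(2\pi K)$ as $\chi\to\infty$. Linear filters approach this value (Section V).

Several ingredients are borrowed. Resisting oracles go back to Nemirovsky and Yudin; see [5], [6]. Ours also selects the spectrum of $A$ in response to the algorithm. Our projection step is Craig's [10], with recycled directions. Binary trees for prefix sums come from private continual counting [11], [12], and were used for dynamic trace estimation in [13]. The nuclear norm of the prefix-sum matrix yields lower bounds for private counting in [14]. Our filter uses geometrically spaced poles, as in [15], in the spirit of Bode's ideal loop.

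*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm, and $A^+$ is the pseudoinverse. The Frobenius and nuclear norms satisfy $\|X^\top Y\|_*\le\|X\|_F\|Y\|_F$. We denote by $\Delta_p$ the $p\times p$ upper triangular matrix of ones. Its singular values are $\big(2\sin\frac{(2i-1)\pi}{4p+2}\big)^{-1}\ge\frac{p}{i\pi}$, for $i=1,\dots,p$ (see, e.g., [14]). Hence
$$\|\Delta_p\|_*\ge\frac p\pi\ln(p+1).\tag{1}$$

## II. Mathematical setup

At each time $t\in\mathbb N$, the agents $i\in\mathcal I=\{1,\dots,N\}$ face the game
$$\min_{y_i\in\mathbb R^{n_i}}J_i^t(y_i,x_{-i})\quad\text{s.t.}\quad A_iy_i+\sum_{j\ne i}A_jx_j=b^t,$$
where $A=[A_1,\dots,A_N]\in\mathbb R^{m\times n}$. Let $F^t=\mathrm{col}((\nabla_{x_i}J_i^t)_{i\in\mathcal I})$. We adopt the following assumptions from [1].

**Assumption 1 (Strong monotonicity).** Each $J_i^t$ is continuous, and is convex and continuously differentiable in $x_i$. Each $F^t$ is $\mu_F$-strongly monotone and $\ell_F$-Lipschitz, with $0<\mu_F\le\ell_F$. □

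**Assumption 2 (Full rank constraints).** $\mu_AI\preceq AA^\top\preceq\ell_A^2I$, with $\mu_A>0$. We set $\chi:=\ell_A/\sqrt{\mu_A}$. □

The variational GNE and its multiplier form the unique solution $\omega_t^\star=(x_t^\star,\lambda_t^\star)$ of
$$F^t(x)+A^\top\lambda=0,\qquad Ax=b^t.$$
To exclude initial transients, we take $\omega_0^\star=0$ throughout, so that $b^0=0$.

**Assumption 3 (Bounded drift).** For some $\delta>0$, $\|\omega_t^\star-\omega_{t-1}^\star\|\le\delta$ for all $t\ge1$. □

**Definition 1.** A *$K$-algorithm* is a deterministic procedure that knows the dimensions and the constants above. At each time $t\ge1$, it receives $b^t$. It then performs at most $K$ products with $A$, $K$ products with $A^\top$ and $K$ evaluations of $F^t$, at adaptively chosen vectors and in any order. Finally, it outputs $x^t$. Its *violation* is $r^t:=b^t-Ax^t$. □

Memory and other computations are unrestricted, and no span condition is imposed. An example is the method in [1, Sec. V], which repeats $K$ times per step the iteration
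$$x^+=x-\alpha(F^t(x)+A^\top\lambda),\qquad\lambda^+=\lambda+\alpha(Ax-b^t).\tag{2}$$

**Remark 1.** Let $A=\mathrm{diag}(\ell_A,\sqrt{\mu_A})$ and $F^t(x)=\mu_Fx$, with $\mu_F\le\sqrt{\mu_A}$. On the first coordinates of $x$ and $\lambda$, the matrix of (2) has determinant $1-\alpha\mu_F+\alpha^2\ell_A^2$. Linear convergence thus requires $0<\alpha<\mu_F/\ell_A^2$.

Choose $b^t$ so that $x_t^\star=(0,\delta t/\sqrt2)$. Assumption 3 holds, and $\lambda_t^\star$ moves along a line at speed $\mu_F\delta/\sqrt{2\mu_A}$. Each dual update in (2) is $\alpha$ times a constraint residual. If the tracking error is bounded, the long-run average of $\|Ax-b^t\|$ over all inner iterates is therefore at least $\chi\ell_A\delta/(\sqrt2K)$. □

## III. A lower bound on the constraint violation

The adversary below handles many right-hand sides $h_j$ at once. A product with $A$ may involve all of them, but it increases the sum of the squared norms of the solutions by at most one. The solutions themselves then certify that the outputs are infeasible.

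**Lemma 1.** Let $M,J,T$ be positive integers, $n\ge3M+2J+T$ and $a\in(0,\infty]$. Let $h_1,\dots,h_J\in\mathbb R^n$ be orthonormal. Consider a deterministic procedure that performs at most $M$ products with an $n\times n$ matrix and at most $M$ with its transpose, and outputs $x^1,\dots,x^T$ during its run.

There exist a matrix $\hat A$ with $\|\hat A\|\le2$ and $\|\hat A^{-1}\|\le M+J+1$, and a set $\mathcal O\subseteq\{1,\dots,J\}$ with $|\mathcal O|\ge J-M/a$, such that the run on $\hat A$ and the vectors $w_j:=\hat A^{-1}h_j$ satisfy:

- (i) $\|w_j\|^2\le a+2$ for all $j$, and $\sum_j\|w_j\|^2\le M+2J$;
- (ii) $\langle w_i,h_j\rangle$ equals $1$ if $i=j$, and $0$ otherwise;
- (iii) $\langle w_j,\hat Ax^t\rangle=0$ for all $j\in\mathcal O$ and $t\le T$. □

*Proof.* We maintain a matrix $S$, a set $\mathcal O$, vectors $w_j$, a subspace $Q$, and an orthonormal family $(f_j)_{j\in\mathcal O}$ in $Q^\perp$. Let $D$ be the span of this family and $U:=Q\oplus D$. Initially $S=0$, $Q=\{0\}$, $\mathcal O=\{1,\dots,J\}$ and $f_j=w_j=h_j$. We preserve four properties:

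- (a) $S$ vanishes on $Q^\perp$, and its range lies in $U$ and is orthogonal to every $h_j$;
- (b) $w_j-f_j\in Q$ for $j\in\mathcal O$, and $w_j\in Q$ otherwise;
- (c) $(I-S)w_j=h_j$ for all $j$;
- (d) $\langle w_j,(I-S)q\rangle=0$ for all $j\in\mathcal O$ and $q\in Q$.

Three operations are used.

*Absorbing a vector.* Its component $e$ orthogonal to $U$ is added to $Q$. Since $Se=0$ and $e\perp w_j$, the properties persist.

*Closing $j\in\mathcal O$.* We remove $j$ from $\mathcal O$ and add $f_j$ to $Q$. The properties persist because $\langle w_i,(I-S)f_j\rangle=\langle f_i,f_j\rangle=0$ for the remaining $i\in\mathcal O$.

*Advancing along a unit vector $d=\sum_{j\in\mathcal O}p_jf_j$.* We pick a unit vector $e\perp U$, add $d$ to $Q$, and set
$$S^+=S+ed^\top,\qquad f_j^+=f_j+p_j(e-d),\qquad w_j^+=w_j+p_je\quad(j\in\mathcal O).$$
The map $f_j\mapsto f_j^+$ is the isometry that sends $d$ to $e$ and fixes $D\cap d^\perp$. Thus the $f_j^+$ are orthonormal and orthogonal to the new $Q$, and (a), (b) hold.

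Before the update, $\langle w_j,d\rangle$ equals $p_j$ for $j\in\mathcal O$ and $0$ otherwise. Together with $Se=0$, this gives (c). For $q$ in the old $Q$, the vector $(I-S^+)q=(I-S)q$ lies in the old $U$, so (d) persists. For the new direction, $\langle w_j+p_je,d-e\rangle=0$.

We now answer the procedure as follows.

- For a product at $x$, we absorb $x$ and advance along its normalized component in $D$, if this is nonzero. Now $x\in Q$, and we return $(I-S)x$. We then close every $j\in\mathcal O$ with $\|w_j\|^2\ge a+1$.
- For a transposed product at $\lambda$, we absorb $\lambda$ and return $(I-S)^\top\lambda$.
- Every output is absorbed.

When the run ends, we advance once along each remaining $f_j$, without closing any index, and set $\hat A=I-S$. There are at most $2M+T$ absorptions and $M+J$ advances, so the dimension $n$ suffices.

Any term $ed^\top$ added after an answer has $d$ orthogonal to the $Q$ of that moment, and $e$ orthogonal to the $U$ of that moment. Hence all answers agree with $\hat A$. The final advances put every output in $Q$, so (d) gives (iii). By (c), $w_i=h_i+Sw_i$, so (a) gives (ii).

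An advance adds $p_j^2$ to $\|w_j\|^2$, and $\sum_jp_j^2=1$. With the closing rule, this proves (i). Each closed index has gained at least $a$ during at most $M$ advances, so at most $M/a$ indices are closed.

Finally, write $S=\sum_ke_kd_k^\top$ in chronological order. Both $(e_k)$ and $(d_k)$ are orthonormal, so $\|S\|\le1$. Since $d_k\perp e_l$ for $l\ge k$, we have $S^{M+J+1}=0$. Thus $\hat A^{-1}=\sum_{k=0}^{M+J}S^k$, which gives the norm bounds. ∎

**Theorem 1 (Lower bound).** Let $\chi\ge6K$, $\mu_F\le\sqrt{\mu_A}$ and $T=\lfloor\chi/(6K)\rfloor$. For every $K$-algorithm, there is a sequence of games satisfying Assumptions 1–3, with $n=m=\lfloor\chi\rfloor$ and $J_i^t=\frac{\mu_F}2\|x_i\|^2$, such that
$$\Big(\frac1T\sum_{t=1}^T\|r^t\|^2\Big)^{1/2}\ge\frac{\ell_A\delta\ln(1+T/2)}{8\pi(K+1)}\ge\frac{\ell_A\delta}{400K}\ln\frac\chi K.\tag{3}$$
This holds even if the algorithm knows $b^1,\dots,b^T$ in advance. □

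*Proof.* Fix orthonormal $h_1,\dots,h_T$ and set
$$\beta=\frac{\delta}{2\sqrt{K+1}},\qquad b^t=\frac{\ell_A\beta}2\sum_{j\le\min(t,T)}h_j.$$
Apply Lemma 1 with $M=KT$, $J=T$ and $a=2K$, taking $A=\frac{\ell_A}2\hat A$. The dimension suffices because $3M+2J+T\le6KT\le\chi$. Assumption 2 holds because $M+J+1\le\chi/2$.

For $t\le T$ we have $x_t^\star-x_{t-1}^\star=\beta w_t$, and the game is constant afterwards. Moreover, $\lambda_t^\star=-\mu_FA^{-\top}x_t^\star$ and $\|\mu_FA^{-\top}\|\le1$. By Lemma 1(i), the drift is at most $\sqrt2\,\beta\sqrt{2K+2}=\delta$.

Let $p=|\mathcal O|\ge T/2$. Let $W$ and $R$ have columns $(w_j)_{j\in\mathcal O}$ and $(r^t)_{t\in\mathcal O}$, in increasing order. By Lemma 1(ii)–(iii), $W^\top R=\frac{\ell_A\beta}2\Delta_p$. Then (1) gives
$$\frac{\ell_A\beta}{2\pi}\,p\ln(p+1)\le\|W\|_F\|R\|_F\le\sqrt{p(2K+2)}\,\|R\|_F,$$
which proves the first inequality in (3). The second follows from $(1+T/2)^7\ge6(T+1)\ge\chi/K$ and $112\pi<400$. ∎

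**Remark 2.** The condition $\mu_F\le\sqrt{\mu_A}$ can be arranged by rescaling $(A,b^t)$, which sets the units of $\lambda$ in Assumption 3. It is not needed if the drift bound is imposed on $x_t^\star$ alone. □

**Remark 3.** The construction can be repeated. After time $T$, close all indices, take new vectors $h_j\perp U$, and let $b^t$ continue from $b^T$. The new vectors $w_j,d_k,e_k$ are orthogonal to the old $U$. Hence $S$ is block diagonal and all estimates persist. For any $q$, the bound (3) thus holds on each of $q$ consecutive windows, in dimension $q\lfloor\chi\rfloor$, with preview limited to the current window. The dimension must grow with the horizon, since $m$ products with $A^\top$ reveal $A$. □

## IV. Equilibrium tracking with optimal violation

Let $v_t:=A^+b^t=A^+Ax_t^\star$, and let $v_t=0$ for $t\le0$. Assumption 3 implies
$$\|v_t-v_{t-1}\|\le\delta.\tag{4}$$
We estimate the increments of $v_t$ over dyadic intervals, in such a way that their residuals are orthogonal.

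A *target* is a vector $c\in\mathrm{range}(A^\top)$ for which $Ac$ is known. The algorithm performs one sequence of *probes*, each on a target of its choice. Let $\Pi_i$ be the orthogonal projector onto $\mathrm{span}\{A^\top\rho_l:l<i\}$. The $i$-th probe, on target $c_i$, computes the estimate and the residual
$$\xi_i=\Pi_ic_i,\qquad\rho_i=A(c_i-\xi_i).$$
It then stores $\rho_i$, $A^\top\rho_i$ and $AA^\top\rho_i$. Since $\langle c_i,A^\top\rho_l\rangle=\langle Ac_i,\rho_l\rangle$, both $\xi_i$ and $A\xi_i$ are computable from the stored vectors. A probe therefore costs one product of each type.

**Lemma 2.** For any sequence of targets, the residuals $\rho_i$ are mutually orthogonal and $\|c_i-\xi_i\|\le\|c_i\|$. Moreover, there are mutually orthogonal vectors $g_i$, of norm at most one, such that
$$\|\rho_i\|\le\ell_A|\langle c_i,g_i\rangle|.\tag{5}$$

*Proof.* For $l<i$, $\langle\rho_i,\rho_l\rangle=\langle(I-\Pi_i)c_i,A^\top\rho_l\rangle=0$. The bound on $c_i-\xi_i$ holds because $\Pi_i$ is an orthogonal projector. Let $g_i$ be the normalization of $(I-\Pi_i)A^\top\rho_i$, or zero if this vector vanishes. These Gram–Schmidt vectors are mutually orthogonal, and
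$$\|\rho_i\|^2=\langle c_i,(I-\Pi_i)A^\top\rho_i\rangle\le\ell_A\|\rho_i\|\,|\langle c_i,g_i\rangle|.\qquad∎$$

---

**Algorithm 1: Online feasibility** (for $K\ge8$)

*Initialization:* Set $P=\lfloor K/2\rfloor$, $L=\lceil\log_2(2\chi/P)\rceil$ and $\tau=2\sqrt{2L}\,\ell_A\delta/P$.

For each level $j\in\{0,\dots,L-1\}$ and each positive multiple $s$ of $2^j$, the *task* $(j,s)$ has target $c_{j,s}=v_s-v_{s-2^j}$ and window $\{s,\dots,s+2^j-1\}$. Its estimate $\hat c_{j,s}$ is the average of the estimates of its probes. It is *complete* once it has been probed and $\|A(c_{j,s}-\hat c_{j,s})\|\le\tau$. For $s\le0$, set $\hat c_{j,s}=0$ and $a_s=0$.

*Iteration, at time $t\ge1$:*

1. Repeat $P$ times: probe the incomplete task of lowest level whose window contains $t$, if there is one.
2. Let $s=2^L\lfloor t/2^L\rfloor$. If $s>0$, probe the target $v_s-a_{s-2^L}$ a further $P$ times. If moreover $t=s+2^L-1$, set $a_s$ to $a_{s-2^L}$ plus the average of the $P2^L$ estimates for this target.
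3. With $t_j=2^j(\lfloor(t+1)/2^j\rfloor-1)$, output
$$x^t=a_{t_L}+\sum_{j=0}^{L-1}\ \sum_{t_{j+1}<s\le t_j,\ 2^j\mid s}\hat c_{j,s}.\tag{6}$$

---

A task may need many probes. The next lemma shows that this cannot happen at many levels at once.

**Lemma 3.** Under Assumption 2 and (4), every task is complete by the end of its window. □

*Proof.* Suppose that $(j,s)$ is not. Let $\mathcal T$ be the set of tasks whose windows lie in that of $(j,s)$. Dyadic windows are nested or disjoint, so Step 1 spends all its $P2^j$ probes in this window on tasks in $\mathcal T$. Denoting by $n_\iota$ the window length of task $\iota$, we have
$$|\mathcal T|<2^{j+1},\qquad\sum_{\iota\in\mathcal T}n_\iota\le L2^j.$$
The target of $\iota\in\mathcal T$ is a sum of $n_\iota$ of the increments $d_u=v_u-v_{u-1}$ with $|u-s|<2^j$.

Let $\mathcal P_\iota$ be the set of all probes of $\iota$ except the last one, and $k_\iota=|\mathcal P_\iota|$. The task was incomplete after these probes. By Lemma 2 and the Cauchy–Schwarz inequality,
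$$\tau^2k_\iota^2\le\Big\|\sum_{i\in\mathcal P_\iota}\rho_i\Big\|^2=\sum_{i\in\mathcal P_\iota}\|\rho_i\|^2\le\ell_A^2n_\iota\sum_{i\in\mathcal P_\iota}\ \sum_{|u-s|<2^j}\langle d_u,g_i\rangle^2.$$
The sets $\mathcal P_\iota$ are disjoint. Bessel's inequality and (4) then give $\sum_\iota k_\iota^2/n_\iota\le2^{j+1}\ell_A^2\delta^2/\tau^2$. Applying Cauchy–Schwarz again,
$$P2^j\le|\mathcal T|+\sum_\iota k_\iota<2^{j+1}+2^j\sqrt{2L}\,\frac{\ell_A\delta}\tau=2^j\Big(2+\frac P2\Big).$$
This contradicts $P\ge4$. ∎

**Theorem 2 (Upper bound).** Let Assumptions 1–3 hold and $\chi\ge6K$. There is an absolute constant $C$ with the following properties.

(i) Some $K$-algorithm guarantees, for all $t$,
$$\|r^t\|\le C\,\frac{\ell_A\delta}K\ln\frac\chi K.\tag{7}$$

(ii) Suppose that a $K$-algorithm outputs $y^t$ with $\|y^t-x_t^\star\|\le E$ for all $t$, where $E\ge\delta$ is known. Then some $(2K+1)$-algorithm guarantees both (7) and $\|x^t-x_t^\star\|\le2E+C\chi\delta/K$ for all $t$. □

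*Proof.* (i) Let first $K\ge8$, and run Algorithm 1. In Step 2, the average $\hat c$ of the $k=P2^L\ge2\chi$ estimates of a target $c$ satisfies $\|A(c-\hat c)\|\le\ell_A\|c\|/k$, by Lemma 2 and Bessel's inequality. Since $c-\hat c\in\mathrm{range}(A^\top)$, also $\|c-\hat c\|\le\|c\|/2$. By induction, each such target has norm at most $2^{L+1}\delta$, and
$$\|v_s-a_s\|\le2^L\delta,\qquad\|A(v_s-a_s)\|\le2\ell_A\delta/P.$$

We have $t_0=t$, $t_j-t_{j+1}\in\{2^j,2^{j+1}\}$ and $t_j+2^j-1\le t$. Hence $a_{t_L}$ is available at time $t$, and (6) involves at most $2L$ tasks, all complete by Lemma 3. Their targets sum to $v_t-v_{t_L}$. Their residuals are mutually orthogonal, since they are averages over disjoint sets of probes. Using also $\|c_{j,s}-\hat c_{j,s}\|\le2^j\delta$ and $t-t_L<2^{L+1}$, we obtain
$$\|r^t\|\le\sqrt{2L}\,\tau+\frac{2\ell_A\delta}P=\frac{(4L+2)\ell_A\delta}P,\qquad\|x^t-v_t\|\le3\cdot2^L\delta\le\frac{12\chi\delta}P.\tag{8}$$
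This proves (7).

If $K<8$, run the algorithm with budget $8$ on the sequence $(b^{8t})_t$, whose drift is at most $8\delta$. Spread its $t$-th step over the times $8t,\dots,8t+7$, and hold the result during the next eight times. Output zero until the first result is available. The delay adds at most $15\ell_A\delta$ and $15\delta$ to the respective bounds, so their orders are unchanged. Note that only (4) and Assumption 2 have been used.

(ii) We first slow down the reference. Let $\zeta=\delta/E$, $\bar y^0=0$ and $\bar y^t=(1-\zeta)\bar y^{t-1}+\zeta y^t$. The error $\varepsilon_t=\bar y^t-x_t^\star$ satisfies
$$\varepsilon_t=(1-\zeta)(\varepsilon_{t-1}-x_t^\star+x_{t-1}^\star)+\zeta(y^t-x_t^\star).$$
Thus $\|\varepsilon_t\|\le(1-\zeta)\|\varepsilon_{t-1}\|+2\delta$. It follows that $\|\varepsilon_t\|\le2E$ and $\|\varepsilon_t-\varepsilon_{t-1}\|\le4\delta$.

One additional product gives $b^t-A\bar y^t=-A\varepsilon_t$. The corresponding minimum-norm solutions $\tilde v_t=-A^+A\varepsilon_t$ satisfy (4) with $4\delta$ in place of $\delta$. Apply part (i) to these right-hand sides, call its output $u^t$, and set $x^t=\bar y^t+u^t$. Then (7) holds, and
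$$x^t-x_t^\star=(I-A^+A)\varepsilon_t+(u^t-\tilde v_t).$$
The second bound in (8) concludes the proof. ∎

By Theorems 1 and 2, for $\chi\ge6K$ and $\mu_F\le\sqrt{\mu_A}$,
$$\inf_{K\text{-algorithms}}\ \sup_{\text{games}}\ \sup_{t\ge1}\|r^t\|=\Theta\Big(\frac{\ell_A\delta}K\ln\frac\chi K\Big),$$
where the games satisfy Assumptions 1–3 and have arbitrary dimension. Part (ii) applies to iteration (2), for which the proof of [1, Th. 3] provides a bound $E$. The optimal order of violation is thus compatible with equilibrium tracking.

## V. The asymptotically exact $\ell_2$-gain

We now drop Assumption 3 and consider the violation alone. Let $\Gamma_K$ be the infimum of all $\Gamma\ge0$ for which some $K$-algorithm guarantees
$$\sum_{t=1}^T\|r^t\|^2\le\Gamma^2\sum_{t=1}^T\|x_t^\star-x_{t-1}^\star\|^2\tag{9}$$
for all $T$ and all sequences of games, of any dimension, satisfying Assumptions 1 and 2.

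The upper bound uses a bank of leaky integrators. Fix $\eta\in(0,\frac14)$. Let $q=1+\lceil\eta^{-1}\ln(2\chi/\eta^2)\rceil$, $\theta_j=e^{-j\eta}$ and $Z=\sum_{j=0}^{q-1}(1+\theta_j)^{-1}\le q$. Define
$$H(s)=\eta+\frac\eta s+\frac{1-2\eta}Z\sum_{j=0}^{q-1}\frac1{s+\theta_j},$$
so that $H(1)=1$.

**Lemma 4.** For $\sigma\in[1/\chi,1]$, the function
$$\Phi_\sigma(s)=\frac{\sigma(1+s)}{2s\,(1-\sigma^2+\sigma^2H(s)^2)}$$
has no poles in the closed right half-plane, including infinity. Moreover,
$$G:=\sup_{\sigma}\sup_{\nu\in\mathbb R}|\Phi_\sigma(\mathrm i\nu)|\le(1+O(\eta))\frac{\ln\chi}{2\pi}+C_\eta,$$
where the constant in $O(\eta)$ is absolute and $C_\eta$ depends only on $\eta$. □

*Proof.* Let $c=\sqrt{1-\sigma^2}$. For $\mathrm{Re}\,s\ge0$ and $s\ne0$, we have $\mathrm{Re}\,H\ge\eta$. Hence $c^2+\sigma^2H^2=(\sigma H+\mathrm ic)(\sigma H-\mathrm ic)\ne0$. Also, $\Phi_\sigma(0)=0$ and $H(\infty)=\eta$. This proves the first claim.

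By symmetry, take $s=\mathrm i\nu$ with $\nu>0$, and put $X=\mathrm{Re}\,H$ and $\psi=\sqrt{1+\nu^{-2}}$. Every term of $H$ has nonnegative real part and nonpositive imaginary part, so $|H|\ge\eta\psi$. We claim that
$$\nu X\ge\frac{(1-2\eta)(\pi/2-3\eta)}{\eta q}\qquad\text{for }\frac\eta{2\chi}\le\nu\le\eta.\tag{10}$$
Indeed, $\nu\,\mathrm{Re}\,(\mathrm i\nu+\theta_j)^{-1}=f(u_j)$, where $f(u)=1/(2\cosh u)$ and $u_j=\ln(\theta_j/\nu)$. The grid $(u_j)$ has spacing $\eta$ and spans an interval containing $[\ln\eta,-\ln\eta]$. The function $f$ has integral $\pi/2$ and total variation $1$, and $f(u)\le e^{-|u|}$. Therefore $\eta\sum_jf(u_j)\ge\pi/2-3\eta$, which gives (10).

Next, $|\Phi_\sigma|=\sigma\psi/(2|c^2+\sigma^2H^2|)$, and
$$|c^2+\sigma^2H^2|^2=(c^2-\sigma^2|H|^2)^2+4c^2\sigma^2X^2.\tag{11}$$
We distinguish two cases, using $\max(c,\sigma)\ge\frac12$ in both.

*Case $\sigma|H|\ge2c$.* Here $\sigma|H|\ge\max(2c,\sigma\eta)\ge\eta/2$. The first term in (11) gives
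$$|\Phi_\sigma|\le\frac{2\psi}{3\sigma|H|^2}\le\frac2{3\eta\sigma|H|}\le\frac4{3\eta^2}.$$

*Case $\sigma|H|<2c$.* From $\sigma\eta\psi<2c$ we get $c\ge\eta/4$ and $\nu>\sigma\eta/2\ge\eta/(2\chi)$. The second term in (11) gives $|\Phi_\sigma|\le\psi/(4cX)$. If $\nu\ge\eta^2$, this is at most $2/\eta^4$. Otherwise $\sigma<2\eta$, and (10) yields
$$|\Phi_\sigma|\le\frac{\sqrt{1+\eta^4}}{4\sqrt{1-4\eta^2}\;\nu X}\le(1+O(\eta))\frac{\eta q}{2\pi}.$$
The conclusion follows from $\eta q\le\ln\chi+\ln(2/\eta^2)+2\eta$. ∎

**Theorem 3 (Optimal gain).** For every fixed $K\ge1$, as $\chi\to\infty$,
$$\Gamma_K=(1+o(1))\,\frac{\ell_A\ln\chi}{2\pi K}.$$

*Proof.* Rescaling $(A,b^t)$ leaves $x_t^\star$ unchanged, so we may normalize $\ell_A$.

*Lower bound.* Let $\ell_A=2$, $B=\lceil\ln\chi\rceil$, $J=\lfloor\chi/(6KB)\rfloor$ and $T=JB$. Take $F^t(x)=\mu_Fx$ and $b^t-b^{t-1}=h_{\lceil t/B\rceil}/B$ for $t\le T$. Apply Lemma 1 with $M=KT$ and $a=\infty$, so that $\mathcal O=\{1,\dots,J\}$. The matrix $A=\hat A$ satisfies Assumption 2, since $M+J+1\le\chi/2$.

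Let $W=[w_1,\dots,w_J]$. Let the $j$-th column of $\bar R$ be the average of $r^t$ over $(j-1)B<t\le jB$. Then
$$\sum_{t=1}^T\|x_t^\star-x_{t-1}^\star\|^2=\frac{\|W\|_F^2}B,\qquad\sum_{t=1}^T\|r^t\|^2\ge B\|\bar R\|_F^2.$$
Lemma 1 gives $W^\top\bar R=\Delta_J-\frac{B-1}{2B}I$ and $\|W\|_F^2\le J(KB+2)$. Hence (9) and (1) imply
$$\Gamma\ge\frac{B\|\bar R\|_F}{\|W\|_F}\ge\frac{B\|W^\top\bar R\|_*}{\|W\|_F^2}\ge\frac{\pi^{-1}\ln J-\frac12}{K+2/B}=(1+o(1))\frac{\ln\chi}{\pi K}.$$

*Upper bound.* Let $\ell_A=1$. Divide step $t$ into the inner steps $k=K(t-1)+i$, for $i=1,\dots,K$. Set $v(k)=v_{t-1}+\frac iK(v_t-v_{t-1})$, and note that $Av(k)$ is known from $b^{t-1}$ and $b^t$. From zero initial state, run the linear system
$$\rho(k)=Av(k)-Ax(k),\qquad x=\Big(H\big(\tfrac{z-1}{z+1}\big)^2-1\Big)A^\top\rho,\tag{12}$$
where $z$ is the forward shift in $k$. Since $H(1)=1$, the filter is strictly causal. Each inner step thus costs one product of each type. The output $x^t$ is the average of the $K$ vectors $x(k)$ of step $t$.

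In the singular vector coordinates of $A$, the loop decouples into the scalar relations $(1-\sigma^2+\sigma^2H^2)\rho=\sigma v$. With $s=\frac{z-1}{z+1}$, we have $1-z^{-1}=\frac{2s}{1+s}$. The transfer function from $v(k)-v(k-1)$ to $\rho(k)$ is therefore $\Phi_\sigma$. Lemma 4, Parseval's identity and causality give
$$\sum_{k=1}^{KT}\|\rho(k)\|^2\le\frac{G^2}K\sum_{t=1}^T\|v_t-v_{t-1}\|^2.$$
Moreover,
$$r^t=\frac1K\sum_{k=K(t-1)+1}^{Kt}\rho(k)+\frac{K-1}{2K}A(v_t-v_{t-1}).$$
Since $\|v_t-v_{t-1}\|\le\|x_t^\star-x_{t-1}^\star\|$, inequality (9) holds with $\Gamma=G/K+\frac12$. We conclude by dividing by $\ln\chi$ and letting first $\chi\to\infty$, then $\eta\to0$. ∎

**Remark 4.** The scheme (12) is semi-decentralized: the coordinator broadcasts $\rho(k)$, and agent $i$ filters $A_i^\top\rho(k)$ locally. For fixed $\eta$ it stores $O(\ln\chi)$ vectors, and it does not need to know $\delta$. Algorithm 1 instead uses $\delta$ and stores all of its probes. □

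## VI. Conclusion

For deterministic matrix-vector algorithms with a per-step budget $K\le\chi/6$, the worst-case constraint violation in online GNE seeking can be made logarithmic in $\chi/K$ while retaining equilibrium tracking. Under the normalization of Theorem 1, no such algorithm can remove the logarithm uniformly in the dimension. For the $\ell_2$-gain and fixed $K$, the leading constant is $1/(2\pi)$.

Our adversary adapts the spectrum of $A$ to the queries, so the lower bounds do not cover randomized algorithms. That case remains open, as do the exact constant for the peak violation and the optimal violation under partial-decision information.
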